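\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\trunc}[1]{\lfloor #1 \rfloor}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\pagestyle{plain}

\title{A short proof of the limit theorem for weighted Dickey-Fuller processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control charts for detecting stationarity can be built on a kernel-weighted
sequential Dickey-Fuller (DF) process, whose functional central limit theorem
is due to Steland. We give a short proof of that theorem under its original
assumptions. The weighted numerator is an exact mixture of delayed copies of
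the classical DF numerator, and the mixing measure depends on neither the
sample size nor the current time. The theorem then follows from bounded
convergence and continuous mapping, with no remainder terms to estimate. The
argument also covers non-smooth kernels and local-to-unity alternatives, for
which it leads to a corrected limit process.
\end{abstract}

\maketitle

\section*{Introduction}

When a time series is observed sequentially, one may want a signal as soon as
the data speak against a random walk and in favor of stationarity. For a fixed
sample the standard tool is the test of Dickey and Fuller (1979). Phillips
(1987a) obtained its limit law for dependent errors, and Phillips (1987b)
treated roots close to unity. Recursive and rolling DF statistics were studied
by Banerjee et al.\ (1992).

For monitoring up to a time horizon $T$, Steland (2007) discounts the past by
kernel weights in the numerator of the DF statistic. His main result
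(Theorem~2.1 there) is a functional central limit theorem for the resulting
process under the unit root hypothesis. The theory of his control charts rests
on it. An earlier report, Steland (2005), considers a setting where weak
convergence of It\^o integrals applies. That method does not directly cover
correlated errors, for which the limit of the numerator contains a drift in
addition to the It\^o integral.

The only proof of the general theorem that we know is the original one. It
splits the numerator into two weighted sums. The mean of the first is handled
by a uniform Riemann sum approximation from Steland (2004), and its fluctuation
by an almost sure representation and bounds for Stieltjes integrals with
respect to a second Brownian motion. The other sum is integrated by parts and
then approximated, using the smoothness of the kernel. Finally, numerator and
denominator are joined by considering their linear combinations.

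These approximations arise because the integrator is a discretized kernel,
which changes with $T$ and with the current time. We integrate against one
fixed measure instead, the measure whose distribution function is the kernel.
Sample size and time then enter only through the integrand, and an exact
identity together with bounded convergence replaces all the steps just listed.

The ingredients are classical. Expressing the DF numerator by squares is the
device of Phillips (1987a), and it is also Steland's starting point. Writing a
kernel of bounded variation as a mixture of indicators is a form of integration
by parts. In a similar way Nadaraya (1965) reduced kernel density estimators to
the empirical distribution function. Our contribution is to combine the two so
that nothing has to be approximated.

Section~\ref{SecModel} fixes the model and the notation. The theorem and its
proof are in Section~\ref{SecMain}. Sections~\ref{SecOrigin} and~\ref{SecChart}
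are complements, on the limit process near time zero and on the stopping time.
Local-to-unity alternatives are treated in Section~\ref{SecLocal}. We do not
discuss charts with an estimated nuisance parameter.

\section{Model, assumptions, and the weighted Dickey-Fuller process}
\label{SecModel}

\subsection{Time series model}

We work under the assumptions of Steland (2007) and keep his labels. The
observations follow
\begin{equation}\label{Model}
  Y_0=0, \qquad Y_t=\rho Y_{t-1}+\epsilon_t, \quad t\ge 1,
\end{equation}
and the null hypothesis is $\rho=1$. Spaces of c\`adl\`ag functions carry the
Skorokhod metric $d$. We write $\Rightarrow$ for weak convergence and
$\|\cdot\|$ for the supremum norm.
\begin{itemize}
\item[(E1)] The errors are strictly stationary and centered,
$E\epsilon_1^4<\infty$, and
$\sum_{t\ge1}\Cov(\epsilon_1^2,\epsilon_{1+t}^2)<\infty$. With
$\sigma^2=E\epsilon_1^2$, the processes
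$$
  W_T(r)=T^{-1/2}\sum_{t=1}^{\trunc{Tr}}\epsilon_t, \qquad
  W_T^{(2)}(r)=T^{-1/2}\sum_{t=1}^{\trunc{Tr}}(\epsilon_t^2-\sigma^2)
$$
satisfy $W_T\Rightarrow\eta B$ and $W_T^{(2)}\Rightarrow\eta'B^{(2)}$ in
$D[0,1]$, where $0<\eta,\eta'<\infty$ and $B$, $B^{(2)}$ are standard Brownian
motions.
\end{itemize}
Since $\eta>0$, we have $\sigma>0$. The nuisance parameter is
$\vartheta=\eta/\sigma$.

\subsection{Dickey-Fuller process and control chart}

The kernel $K:\R\to[0,\infty)$ is subject to the following conditions.
\begin{itemize}
\item[(K1)] $K$ is a bounded probability density with mean zero.
\item[(K2)] $K$ is twice continuously differentiable and $\|K'\|<\infty$.
\item[(K3)] The total variation of $K$ is finite.
\end{itemize}
The bandwidth $h=h_T>0$ satisfies $T/h\to\zeta\in[1,\infty)$. With
$\Delta Y_t=Y_t-Y_{t-1}$ and $0/0=0$, the weighted DF process is
\begin{equation}\label{DefDT}
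  D_T(s)=\frac{n\sum_{t=1}^{n}Y_{t-1}\Delta Y_t\,K((n-t)/h)}
              {\sum_{t=1}^{n}Y_{t-1}^2},
  \qquad n=\trunc{Ts},\quad s\in[0,1].
\end{equation}
Monitoring begins at $\trunc{T\kappa}$ for a fixed $\kappa\in(0,1)$, and the
chart with control limit $c$ signals at
$$
  S_T=\inf\{\trunc{T\kappa}\le t\le T: D_T(t/T)<c\},
  \qquad \inf\emptyset=\infty .
$$

\subsection{Facts on weak convergence}

We use three textbook facts. All metric spaces below are separable.
\begin{itemize}
\item[(a)] If $x$ is continuous, then $d(x_T,x)\to0$ if and only if
$\|x_T-x\|\to0$ (Billingsley, 1999, Sec.~12).
\item[(b)] If $X_T\Rightarrow X$ and $X_T'$ tends in probability to a
non-random $x'$, then $(X_T,X_T')\Rightarrow(X,x')$ (Billingsley, 1999,
Th.~3.9).
\item[(c)] Let $g_T$ be maps from one metric space to another, and let $g$ be
defined on a subset $G$ of the first. Suppose that $g_T(x_T)\to g(x)$ whenever
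$x_T\to x\in G$. If $X_T\Rightarrow X$ and $X$ takes its values in $G$, then
$g_T(X_T)\Rightarrow g(X)$. This is the extended continuous mapping theorem
(van der Vaart and Wellner, 1996, Th.~1.11.1).
\end{itemize}

\section{Asymptotics under the random walk hypothesis}

\subsection{The functional central limit theorem}
\label{SecMain}

The following result is Theorem~2.1 of Steland (2007).

\begin{theorem}\label{ThMain}
Let $\rho=1$ in model (\ref{Model}), and assume (E1) and (K1)--(K3). Then
$D_T\Rightarrow\calD_\vartheta$ in $(D[\kappa,1],d)$, as $T\to\infty$, where
\begin{equation}\label{DefD}
  \calD_\vartheta(s)=
  \frac{s\left\{K(0)B(s)^2+\zeta\int_0^sB(r)^2K'(\zeta(s-r))\,dr
        -\vartheta^{-2}\int_0^sK(\zeta(s-r))\,dr\right\}}
       {2\int_0^sB(r)^2\,dr}.
\end{equation}
Almost surely, $\calD_\vartheta$ is continuous on $(0,1]$.
\end{theorem}

\begin{remark}
Steland also puts $\calD_\vartheta(0)=0$ and asserts continuity on $[0,1]$. The
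origin plays no role for convergence in $D[\kappa,1]$.
Proposition~\ref{PropOrigin} shows that continuity there holds if and only if
$K(0)=0$.
\end{remark}

\begin{proof}
Extend every function $x$ on $[0,1]$ by $x(r)=x(0)$ for $r<0$. By (K2) and
(K3), $\nu(dv)=K(0)\delta_0(dv)+K'(v)\,dv$ is a finite signed measure on
$[0,\infty)$, and
\begin{equation}\label{Mix}
  K(z)=\nu([0,z]), \qquad z\ge0 .
\end{equation}

\emph{Step 1: An exact formula.} Put
$$
  U_T(r)=T^{-1/2}Y_{\trunc{Tr}}, \qquad
  Q_T(r)=T^{-1}\sum_{t=1}^{\trunc{Tr}}(\Delta Y_t)^2, \qquad r\in[0,1].
$$
Summing $2Y_{t-1}\Delta Y_t=Y_t^2-Y_{t-1}^2-(\Delta Y_t)^2$ over
$1\le t\le Tr$ gives $T(U_T^2-Q_T)(r)$, for every $r\le1$. Hence, by
(\ref{Mix}),
\begin{align*}
  \sum_{t=1}^nY_{t-1}\Delta Y_t\,K\Bigl(\frac{n-t}{h}\Bigr)
  &=\int\sum_{1\le t\le n-hv}Y_{t-1}\Delta Y_t\;\nu(dv)\\
  &=\frac T2\int(U_T^2-Q_T)\Bigl(\frac{n-hv}{T}\Bigr)\,\nu(dv).
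\end{align*}
Moreover, $\sum_{t=1}^nY_{t-1}^2=T^2\int_0^{n/T}U_T(r)^2\,dr$. Therefore
\begin{equation}\label{Exact}
  D_T(s)=F\Bigl(U_T,Q_T,\frac hT,\frac{\trunc{Ts}}{T}\Bigr), \qquad
  F(u,q,b,s)=\frac{s\int(u^2-q)(s-bv)\,\nu(dv)}{2\int_0^su(r)^2\,dr},
\end{equation}
where we set $F=0$ if its denominator vanishes.

\emph{Step 2: Continuity.} Let $G$ be the set of pairs $(u,q)$ of continuous
functions with $\int_0^\kappa u(r)^2\,dr>0$. Suppose that
$(u_T,q_T)\to(u,q)\in G$ in $D[0,1]^2$, $b_T\to1/\zeta$, and
$s_T\to s\in[\kappa,1]$. By (a), $u_T$ and $q_T$ converge uniformly. So the
integrands $(u_T^2-q_T)(s_T-b_Tv)$ are uniformly bounded and tend to
$(u^2-q)(s-v/\zeta)$ for each $v$. The denominators tend to
$2\int_0^su(r)^2\,dr>0$. By bounded convergence,
$$
  F(u_T,q_T,b_T,s_T)\to F(u,q,1/\zeta,s).
$$
Thus $F$ is jointly continuous at every point of the compact set
$\{(u,q,1/\zeta)\}\times[\kappa,1]$. It follows that $F(u,q,1/\zeta,\cdot)$ is
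continuous on $[\kappa,1]$, and that the step functions
$F(u_T,q_T,h/T,\trunc{T\,\cdot}/T)$ converge to it uniformly there. By
(\ref{Exact}) and (c),
\begin{equation}\label{Transfer}
  (U_T,Q_T)\Rightarrow(U,Q)\in G
  \quad\text{implies}\quad
  D_T\Rightarrow F(U,Q,1/\zeta,\cdot)\ \text{ in } D[\kappa,1].
\end{equation}

\emph{Step 3: The limit.} Let $\iota(r)=r$ on $[0,1]$. For $\rho=1$ we have
$\Delta Y_t=\epsilon_t$, so (E1) gives $U_T=W_T\Rightarrow\eta B$ and
\begin{equation}\label{LLN}
  \|Q_T-\sigma^2\iota\|\le T^{-1/2}\|W_T^{(2)}\|+\sigma^2/T
  \stackrel{P}{\to}0 .
\end{equation}
By (b), $(U_T,Q_T)\Rightarrow(\eta B,\sigma^2\iota)$. This pair lies in $G$
a.s., so (\ref{Transfer}) applies. The substitution $r=s-v/\zeta$ and Fubini's
theorem yield, respectively,
\begin{align*}
  \int B(s-v/\zeta)^2\,\nu(dv)
    &=K(0)B(s)^2+\zeta\int_0^sB(r)^2K'(\zeta(s-r))\,dr,\\
  \int\iota(s-v/\zeta)\,\nu(dv)
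    &=\int_0^s\nu([0,\zeta(s-r)])\,dr=\int_0^sK(\zeta(s-r))\,dr .
\end{align*}
Hence $F(\eta B,\sigma^2\iota,1/\zeta,\cdot)=\calD_\vartheta$. By Step~2 this
process is a.s.\ continuous on $[\kappa,1]$. As $\kappa$ was arbitrary, it is
a.s.\ continuous on $(0,1]$.
\end{proof}

\begin{remark}\label{RemGeneral}
Steps 1 and 2 use only $Y_0=0$, $T/h\to\zeta$, and (\ref{Mix}). So
(\ref{Transfer}) holds for any array of observations starting at $0$, and for
any kernel that is right-continuous and of bounded variation on $[0,\infty)$.
This admits the triangular kernel, the Epanechnikov kernel and the flat window
$\frac12\mathbf{1}_{(-1,1)}$, which all violate (K2). For such kernels the limit
is $F(\eta B,\sigma^2\iota,1/\zeta,\cdot)$. Of (E1), only
$W_T\Rightarrow\eta B$ and the law of large numbers (\ref{LLN}) are needed.
\end{remark}

\subsection{The limit process at the origin}
\label{SecOrigin}

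We next decide when $\calD_\vartheta(0)=0$ gives a continuous extension.

\begin{proposition}\label{PropOrigin}
Assume (K1)--(K3). The event $\{\lim_{s\downarrow0}\calD_\vartheta(s)=0\}$ has
probability one if $K(0)=0$, and probability zero otherwise.
\end{proposition}

\begin{proof}
Let $I(s)=\int_0^sB(r)^2\,dr$ and $R(s)=s(B(s)^2-\vartheta^{-2}s)/(2I(s))$. From
(\ref{DefD}) and $|K(z)-K(0)|\le\|K'\|\,|z|$ we get
$$
  |\calD_\vartheta(s)-K(0)R(s)|
  \le\zeta\|K'\|\Bigl(\frac s2+\frac{s^3}{4\vartheta^2I(s)}\Bigr).
$$
Since $I(s)\ge s^{-1}(\int_0^sB(r)\,dr)^2$ and $\int_0^sB(r)\,dr$ is centered
normal with variance $s^3/3$, we have $P(I(s)\le s^{5/2})=O(s^{1/4})$. The
Borel-Cantelli lemma along $s=2^{-j}$ and the monotonicity of $I$ show that,
a.s., $I(s)\ge(s/2)^{5/2}$ for all small $s$. Hence
$\calD_\vartheta(s)-K(0)R(s)\to0$ a.s., which settles the case $K(0)=0$.

By Brownian scaling, $R(s)$ has the law of $R(1)$. Fatou's lemma gives
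$P(R(s)\to0)\le P(|R(1)|\le\delta)$ for every $\delta>0$. As $R(1)\ne0$ a.s.,
we obtain $P(R(s)\to0)=0$, which settles the case $K(0)>0$.
\end{proof}

\subsection{The control chart}
\label{SecChart}

The limit law of the stopping time is Corollary~2.1 of Steland (2007), where
the proof is outlined. The point to check is that the minimum of
$\calD_\vartheta$ has no atom at $c$. We do so by slicing Wiener space into
lines, as in the stratification method of Davydov et al.\ (1998).

\begin{corollary}
In the setting of Theorem~\ref{ThMain}, for every $c<0$,
$$
  S_T/T\stackrel{d}{\to}S=\inf\{s\in[\kappa,1]:\calD_\vartheta(s)<c\}
  \qquad\text{in }[0,\infty].
$$
\end{corollary}

\begin{proof}
Fix $x\in[\kappa,1]$ and let $M=\min_{[\kappa,x]}\calD_\vartheta$. Then
$$
  \{S_T/T\le x\}=\Bigl\{\inf_{[\kappa,x]}D_T<c\Bigr\}, \qquad
  \{M<c\}\subset\{S\le x\}\subset\{M\le c\}.
$$
By Theorem~\ref{ThMain}, (a) and (c), $\inf_{[\kappa,x]}D_T$ converges in law
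to $M$. So it is enough to prove $P(M=c)=0$.

Put $m(s)=\vartheta^{-2}\int_0^sK(\zeta r)\,dr$. If $m(s)=0$, then $K$ vanishes
on $[0,\zeta s]$ and $\calD_\vartheta(s)=0\ne c$. It therefore suffices to show
that $\{\min_J\calD_\vartheta=c\}$ is a null event for each non-empty set
$J=\{s\in[\kappa,x]:m(s)\ge1/j\}$, $j=1,2,\dots$ Multiplying
$\calD_\vartheta(s)-c$ by $2I(s)/(s\,m(s))>0$, we see that this event is
$\{f(B)=1\}$, where
$$
  f(u)=\min_{s\in J}\frac1{m(s)}
  \Bigl\{\int u(s-v/\zeta)^2\,\nu(dv)-\frac{2c}{s}\int_0^su(r)^2\,dr\Bigr\}
$$
on the space of continuous $u$ with $u(0)=0$. The map $f$ is Lipschitz on
bounded sets, and $f(\lambda u)=\lambda^2f(u)$.

Let $A=\{f=1\}$ and $u_0\in A$, and let $L$ be a Lipschitz constant of $f$ on
$\{\|u\|\le3\|u_0\|\}$. Take an open ball $V$ around $u_0$ of radius
$\delta<\min(1/L,\|u_0\|/3)$, and a smooth $w\in V$, so that $\|w\|>2\delta$. If
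$u$ and $u+\lambda w$ both belonged to $A\cap V$ for some $\lambda>0$, we would
have $\lambda\le1$ and
$$
  2\lambda\le f((1+\lambda)u)-f(u+\lambda w)\le L\lambda\|u-w\|<2\lambda .
$$
So each line parallel to $w$ meets $A\cap V$ at most once. The normal variable
$\xi=\int_0^1w'\,dB\big/\int_0^1w'(r)^2\,dr$ is uncorrelated with, hence
independent of, $B-\xi w$. Conditioning on $B-\xi w$ gives
$P(B\in A\cap V)=0$. By separability, countably many such balls cover $A$.
\end{proof}

\section{Asymptotics in the local-to-unity model}
\label{SecLocal}

Now let $\rho=1+a/T$ in (\ref{Model}), for a fixed $a\in\R$. The observations
then depend on $T$, which we suppress in the notation. By
Remark~\ref{RemGeneral}, the kernel requires no further work, and we only have
to find the limit of $(U_T,Q_T)$. As in Phillips (1987b), it involves the
Ornstein-Uhlenbeck process $\calZ_a(s)=\int_0^se^{a(s-r)}\,dB(r)$.

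\begin{theorem}\label{ThLocal}
Let $\rho=1+a/T$, and assume (E1) and (K1)--(K3). Then
$D_T\Rightarrow\calD^a_\vartheta$ in $(D[\kappa,1],d)$, as $T\to\infty$, where
$\calD_\vartheta^a$ is given by (\ref{DefD}) with $\calZ_a$ in place of $B$.
\end{theorem}

\begin{remark}
The limit in Theorem~3.1 of Steland (2007), as printed in the arXiv version,
has the additional term $-2a\int_0^s\calZ_a(r)^2K(\zeta(s-r))\,dr$ inside the
braces. The proof there expands $Y_{t-1}\epsilon_t$, whereas (\ref{DefDT})
contains $Y_{t-1}\Delta Y_t=Y_{t-1}\epsilon_t+(a/T)Y_{t-1}^2$. The contribution
of the last summand cancels the additional term.
\end{remark}

\begin{proof}
Summing $\Delta Y_t=\epsilon_t+(a/T)Y_{t-1}$ gives
$$
  U_T(s)=W_T(s)+e_T(s)+a\int_0^sU_T(r)\,dr, \qquad \|e_T\|\le|a|\,\|U_T\|/T .
$$
This linear integral equation has the unique solution $U_T=\Lambda(W_T+e_T)$,
where
$$
  \Lambda w(s)=w(s)+a\int_0^se^{a(s-r)}w(r)\,dr, \qquad
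  \|\Lambda w\|\le e^{|a|}\|w\| .
$$
For large $T$ it follows that $\|U_T\|\le2e^{|a|}\|W_T\|=O_P(1)$. Hence
$\|e_T\|\stackrel{P}{\to}0$ and $U_T\Rightarrow\eta\Lambda B=\eta\calZ_a$, the
last equality being integration by parts. By Minkowski's inequality,
$$
  \sup_{r\in[0,1]}\Bigl|Q_T(r)^{1/2}
  -\Bigl(T^{-1}\sum_{t=1}^{\trunc{Tr}}\epsilon_t^2\Bigr)^{1/2}\Bigr|
  \le|a|\,T^{-1/2}\|U_T\|\stackrel{P}{\to}0 .
$$
The sum of squares here is the one treated in (\ref{LLN}), so again
$\|Q_T-\sigma^2\iota\|\stackrel{P}{\to}0$. Since $\calZ_a$ is continuous and
$\calZ_a(\kappa)\ne0$ a.s., the pair $(\eta\calZ_a,\sigma^2\iota)$ lies in $G$
a.s. Now (b) and (\ref{Transfer}) give the convergence, and the two integrals
in Step~3, with $\calZ_a$ for $B$, identify the limit.
\end{proof}

\end{document}
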